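# Cutoffs for the Game-Theoretic Security of Off-Chain Protocols with Bounded Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Off-chain protocols rely on incentives, and their security can be expressed through three properties of an Extensive Form Game (EFG): weak immunity, practicality and collusion resilience. Existing methods check these properties for a fixed set of players, whereas a routing protocol has to be secure on paths of every length.

In this work we study when a finite analysis settles all network sizes. We consider perfect-information games on paths and trees whose links carry boundedly many messages from a finite alphabet. We prove that weak immunity and practicality have a computable cutoff that does not depend on the utilities. The same holds for the existence of a secure strategy, if the protocol conserves money and honest play is best in all non-monetary respects. If fees are also small, it holds for the security of the honest history. Deciding practicality or either form of security for all sizes is then TOWER-complete. Without small fees, security of the honest history is undecidable, already with three messages per link. Finally, five players suffice for routing protocols in which each channel pays in full or not at all and one intermediary can emulate two.

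## I. Introduction

Blockchains process few transactions per second. Payment channel networks such as Lightning [2] ease this bottleneck by moving payments off-chain and routing them through intermediaries. Their security depends on incentives as well as on cryptography. In the Wormhole attack [3], for instance, two intermediaries take the fees of those between them without breaking any cryptographic primitive.

Rain, Avarikioti, Kovács and Maffei [1] proposed to capture such concerns by modeling a protocol as an EFG. They require that honest players suffer no loss (P1) and that rational players do not deviate (P2). Their routing game has five players, and they point out that longer paths can be modeled too. Each length, however, is a different game. An attack on five players refutes a protocol, but a proof for five players says nothing about six.

Closing this gap requires reasoning about unboundedly many players with different preferences. Every player observes the whole history, and a rational move depends on how distant players would react to moves that are never made. Coalitions, moreover, add up gains and losses from all over the network. We show that the first difficulty can be overcome whenever communication over each link is bounded. The second leads to undecidability in general, and we give conditions on the flow of money that remove it.

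### A. Related Work

The security notions of [1] refine those of Zappalà et al. [4]. CheckMate [5], [6] decides them for a given game tree with symbolic utilities. The routing benchmarks in [6] have three or five players, and the five-player Unlocking Routing game already has 36,113 nodes. Bocevska et al. [7] scale the analysis by decomposing a given game, and Avarikioti et al. [8] compose games across blockchain layers. To the best of our knowledge, no earlier work gives a cutoff or a decision procedure for the notions of [1] over an unbounded number of players.

*a) Parameterized Verification:* Verifying systems of arbitrary size is undecidable in general [9]. Cutoffs are known for temporal properties of token rings [10] and for trace properties of cryptographic and ad hoc routing protocols [11], [12]. Bertrand et al. [13] study winning strategies against an unknown number of opponents. These results do not concern subgame perfection or coalition payoffs.

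*b) Finite Summaries:* Our main proof combines crossing sequences of two-way automata [14] with the description of equilibrium paths by punishments, in the style of Abreu [15]. Summaries of non-elementary size also occur for quantified formulas of bounded treewidth and alternation [16], [17], which are two-player win-lose games. Open games [18] describe a component by its equilibria in every context. We show that, for a bounded interactive interface, contexts can distinguish only finitely many components, however many players these contain.

### B. Our Contributions

We introduce *network games*, in which finite roles are linked into a tree and each link carries at most $k$ messages from a finite alphabet (Section III). All our results concern this model.

- We prove a replacement theorem and derive a cutoff that depends only on $k$ and the alphabet. It yields decision procedures for all network sizes and all values of symbolic parameters (Section IV).
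- We show that (P1) and (P2) are decidable for all path lengths and amounts when each channel pays in full or not at all. Under an emulation condition, the five players used in [1] are enough (Section V).
- We prove that the general cutoff cannot be elementary. We also prove that a relaxation made in [1], from one secure strategy to a separate strategy per property, turns a decidable problem into an undecidable one (Section VI).

| Property of all instances | Further assumptions | Result |
|---|---|---|
| Weak immunity | none | decidable |
| Practicality | none | TOWER-complete |
| Secure strategy | conserving | TOWER-complete |
| Secure history | conserving, small fees | TOWER-complete |
| Secure history | conserving | undecidable |
| (P1), (P2) for all amounts | closed routing protocol | five players suffice |

## II. Background and Preliminaries

### A. Payment Channel Networks

A sender $A$ pays a receiver $B$ along a path of channels. In Lightning, $B$ announces the hash of a secret. Conditional payments are then locked from $A$ towards $B$, and unlocked with the secret in the opposite direction. An intermediary's fee is the difference between its incoming and outgoing amounts.

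### B. Game-Theoretic Security Properties

As in [1], games are finite EFGs with perfect information and no chance moves, and strategies are pure. The set of players is $N$.

The utility of player $p$ at a terminal history $z$ is a pair $u_p(z)=(\mu_p(z),\iota_p(z))\in\mathbb R^2$. Pairs are added componentwise and ordered lexicographically. The part $\mu_p$ is money. The part $\iota_p$ collects infinitesimal terms, such as the benefit $\rho$ of a completed payment and the opportunity cost $\epsilon$ of a failed one. Ordinary real utilities have $\iota_p=0$.

For a joint strategy $\sigma$, let $\mathrm{Dev}_\sigma(z)$ be the set of players who, somewhere along $z$, choose an action other than the one given by $\sigma$. A group $S$ can reach $z$ while everyone else follows $\sigma$ iff $\mathrm{Dev}_\sigma(z)\subseteq S$. We write $\beta$ for the honest history, and say that $\sigma$ *extends* $\beta$ if $\mathrm{Dev}_\sigma(\beta)=\emptyset$.

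**Definition II.1 (Security Properties [1], [5]).** A strategy $\sigma$ extending $\beta$ is

- *weak immune* if $u_p(z)\ge 0$ for all $z$ and all $p\notin \mathrm{Dev}_\sigma(z)$;
- *weaker immune* if $\mu_p(z)\ge 0$ for all $z$ and all $p\notin \mathrm{Dev}_\sigma(z)$;
- *collusion resilient* (CR) if $\sum_{p\in S}u_p(z)\le\sum_{p\in S}u_p(\beta)$ whenever $\mathrm{Dev}_\sigma(z)\subseteq S\subsetneq N$;
- *practical* if it is a subgame perfect equilibrium.

The history $\beta$ has one of these properties if some strategy extending it does.

**Definition II.2 (Secure Strategy, Secure History [1]).** A strategy is *secure* if it is weak immune, CR and practical. The history $\beta$ satisfies (P1) if it is weak immune, and (P2) if it is CR and practical. It is *secure* if it satisfies both, possibly through three different strategies.

We use the *one-deviation property* [19]: in a finite game, $\sigma$ is subgame perfect iff at no history can the player to move gain by changing that single action.

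## III. EFG-based Modeling of Networks of Any Size

### A. Network Games

Fix a nonempty finite alphabet $\Sigma$ and a bound $k$.

**Definition III.1 (Role).** A *role* has finitely many players, finitely many ports, and a finite tree with four kinds of nodes.

- A *decision node* belongs to one of its players and has a child for each of one or more actions.
- A *send node* is labeled by a port and a message. Its only child is a waiting node.
- A *waiting node* has a child for each message and each port that has so far carried fewer than $k$ messages.
- A *stop node* has no children.

Nodes other than waiting nodes are *active*. All children of decision nodes and waiting nodes are active. On each branch, each port carries at most $k$ messages, counting both directions.

Waiting nodes and stop nodes are *resting*, and assign a utility to each player of the role. One resting node is marked *honest*, and any number may be marked *paid*.

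When describing a role, we omit unexpected messages. They lead to stop nodes.

**Definition III.2 (Network Game).** A *protocol* is a set of roles, each with at most two lower ports. A *root role* starts at an active node and has no other port. Every other role starts at a waiting node and has one upper port.

A *network* is a finite tree of copies of roles, with a root role at the top and each lower port linked to an upper port. Different copies have different players. The *depth* is the largest number of links on a path from the root.

In the game of a network, exactly one role is active at a time. At a decision node, its owner moves. At a send node, the message crosses the link and activates the neighbor. At a stop node the game ends, and each role's current node determines its players' utilities. Strategies may depend on the entire history.

A network is an *instance* if some terminal history $\beta$ leaves every role at its honest node. This history is unique, since the honest nodes determine all decisions. A terminal history is *successful* if it leaves some role at a paid node.

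A *path protocol* has at most one lower port per role. Roles may host several players and relay messages. Paths can therefore also represent rings, a bounded number of parallel routes, or boundedly many rounds of turns on a finite shared state.

**Example III.1 (Lightning).** The receiver $B$ is the root and the sender $A$ is the leaf. Each intermediary is either *plain* or an *accomplice*. There are $k=3$ sweeps.

1. $B$ stops or sends `hash`, which is relayed to $A$.
2. Starting with $A$, each player before $B$ either stops, or locks its payment and sends `lock`.
3. $B$ stops, or unlocks and sends the pair $(1,0)$. A pair $(x,y)$ then travels to $A$, who stops.

The bit $x$ says whether the payment on the link being crossed was unlocked. The bit $y$ says whether the secret has been leaked to the accomplices. An intermediary receiving $(x,y)$ knows the secret if $x=1$, or if it is an accomplice and $y=1$. It sends on $(x',y')$, and may choose $x'=1$ only if it knows the secret. We have $y'=y$, except that an accomplice who knows the secret may set $y'=1$.

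Honest players lock, unlock and do not leak. A payment that is locked but never unlocked costs its creator $\epsilon$. Both $A$ and $B$ obtain $\rho$ if $B$ unlocks. Money is assigned in Section V.

This protocol contains the Wormhole and Griefing attacks of [1]. It omits the deviations of [1] that use wrong amounts, hashes or time-outs, and it restricts leaks to the accomplices.

### B. Collusion Resilience in Conserving Games

Collusion resilience involves sums over arbitrarily many players. When money is conserved, we can replace these sums by guarantees to individual players.

**Definition III.3 (Conserving Instance).** Let $W=\sum_p\mu_p(\beta)$. An instance is *conserving* if, for all $p$ and $z$,

1. $\mu_p(\beta)\ge0$ and $\iota_p(z)\le\iota_p(\beta)$;
2. $\sum_q\mu_q(z)$ equals $W$ if $z$ is successful, and $0$ otherwise.

It has *small fees* if, in addition, every negative value $\mu_p(z)$ is smaller than $-W$.

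In the accounting of [1], $W$ is the total routing fee. Fees are small if every possible loss exceeds that total.

**Definition III.4 (Protective Strategy).** A strategy $\sigma$ extending $\beta$ is *protective* if it is weaker immune, and $\mu_p(z)\ge\mu_p(\beta)$ for all successful $z$ and all $p\notin\mathrm{Dev}_\sigma(z)$. We call $\beta$ protective if such a strategy exists.

**Lemma III.1 (Protection and Resilience).** *Let $\sigma$ extend $\beta$ in a conserving instance.*

1. *If $\sigma$ is protective, then it is CR.*
2. *If $\sigma$ is CR and weaker immune, then it is protective.*
3. *If $\sigma$ is CR and fees are small, then it is protective.*

*Proof.* For (1), let $S\supseteq\mathrm{Dev}_\sigma(z)$. If $z$ is successful, each player outside $S$ receives at least its honest money, and the total is $W$. So $S$ receives at most its honest money. Otherwise, each player outside $S$ receives at least $0$, and the total is $0$. So $S$ receives at most $0\le\sum_{p\in S}\mu_p(\beta)$. In both cases no infinitesimal part exceeds its honest value, and $S$ does not gain.

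For (2) and (3), let $p\notin\mathrm{Dev}_\sigma(z)$. Applying CR to $N\setminus\{p\}$ gives
$$\sum_{q\ne p}\mu_q(z)\le W-\mu_p(\beta).$$
If $z$ is successful, this means $\mu_p(z)\ge\mu_p(\beta)\ge0$, which proves (2). Otherwise it gives $\mu_p(z)\ge -W$. With small fees we obtain $\mu_p(z)\ge0$, which proves (3). ∎

## IV. Cutoffs for Network Games

### A. Local Requirements

We first put the properties into a common form. Fix a finite set of flags, and call its subsets *colors*. Equip each role with a color $\lambda(v,D)$ for every resting node $v$ and set $D$ of its players. Give each player $p$ a total preorder $\le_p$ on the resting nodes of its role, called its *ranking*.

**Definition IV.1 (Good Strategy).** Let $F$ be a set of colors. A strategy $\sigma$ is *good* if

1. it is subgame perfect for the rankings;
2. for every terminal history $z$, the union of the colors $\lambda(v,D)$ over all roles lies in $F$. Here $v$ is the role's final node and $D$ is the set of its players in $\mathrm{Dev}_\sigma(z)$.

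We use the following six flags.

| Flag | Belongs to $\lambda(v,D)$ iff |
|---|---|
| dev | $D\neq\emptyset$ |
| off | $v$ is not the honest node |
| loss | some $p\notin D$ has $u_p(v)<0$ |
| debt | some $p\notin D$ has $\mu_p(v)<0$ |
| short | some $p\notin D$ has less money at $v$ than at the honest node |
| paid | $v$ is paid |

We always require that *off* implies *dev*. This holds for all $z$ iff the network is an instance and $\sigma$ extends $\beta$.

Weak immunity forbids *loss*, and weaker immunity forbids *debt*. Protection forbids *debt* and the combination of *paid* with *short*. For practicality we rank nodes by utility, and otherwise we rank all nodes equally. Each of the 16 subsets of these four properties is thus expressed by a choice of $F$ and rankings.

### B. Replacing Subnetworks

Fix $F$, and let $c$ be the number of colors. A *component* is any role with a single port, equipped with colors and rankings.

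Cutting a link splits a network into two components. To see this, unfold the joint executions of each side into a tree and skip its internal messages, which involve no choices. The color of a resting node is the union of the colors of the constituent roles.

A *position* $x$ of a component is a node together with a set $D$ of players who have already deviated. Its *budget* is $k$ minus the number of messages on the branch to that node. If player $p$ decides at $x$, then $x\cdot a$ is the child for action $a$ with $D$ unchanged, and $x!a$ is that child with $p$ added to $D$. Sending and receiving leave $D$ unchanged. A *trace* is a path to a resting position that uses only steps $x\cdot a$, sends and receives.

Take positions $x,y$ of two components with disjoint players. If they have equal budgets, and one is active while the other waits, they determine a subgame. Good strategies of this subgame are defined as before, counting the players recorded in $x$ and $y$ as deviators. A *play* is a pair of traces, from $x$ and from $y$, with the same messages. These interleave in exactly one way.

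For active $x$ and waiting $y$, let $\mathrm{Out}(x,y)$ be the set of final positions of $x$'s component in the outcomes of good strategies. This set may be empty.

Suppose that a trace ends at $x^*$ and that, along it, player $p$ chooses $a$ at position $x'$. We call this decision *justified against* a waiting position $y'$ if
$$\forall b\ne a\ \ \exists x^\circ\in\mathrm{Out}(x'!b,\,y'):\quad x^\circ\le_p x^*. \tag{1}$$

**Lemma IV.1 (Good Outcomes).** *A play is the outcome of a good strategy iff the union of its two final colors lies in $F$ and every decision is justified against the other component's position at that moment.*

*Proof.* We use induction on the length of the play. If the game has ended, only the color condition remains. Passing a message changes neither side of the equivalence.

Now let $p$ decide at $(x,y)$, and consider a strategy choosing $a$. Every terminal history through another action $b$ has $p$ as a deviator. By the one-deviation property, the strategy is therefore good iff three conditions hold:

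- its restriction to $(x\cdot a,y)$ is good;
- its restriction to $(x!b,y)$ is good for each $b\ne a$;
- $p$ ranks none of the latter outcomes above the former.

The restrictions concern disjoint subgames and can be chosen independently. The last two conditions can thus be met iff (1) holds. The induction hypothesis handles the first. ∎

**Definition IV.2 (Equivalence).** Waiting positions $y,y'$ of budget $j$, possibly in different components, are *equivalent* if $\mathrm{Out}(x,y)=\mathrm{Out}(x,y')$ for every active position $x$ of budget $j$ in every other component.

By (1), whether a decision is justified against $y$ depends only on the class of $y$.

**Theorem IV.2 (Replacement).** *Let $T_{-1}=1$ and*
$$T_j=2^{\,c^2(j+1)(|\Sigma|\,T_{j-1})^{j}}.$$
*The waiting positions of budget $j$, over all components, fall into at most $T_j$ classes.*

*Proof.* We use induction on $j$. A *record* is a sequence
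$$r=(a_1,\kappa_1,\dots,a_\ell,\kappa_\ell;\ d,e),\qquad 0\le\ell\le j,$$
where $a_i\in\Sigma$, each $\kappa_i$ is a class of budget $j-i$, and $d,e$ are colors. The sequence $T_j$ is increasing, so by the induction hypothesis there are at most $c^2(j+1)(|\Sigma|T_{j-1})^j$ records. For $j=0$ this count needs no hypothesis.

Let $x$ be active in a component $X$ and $y$ waiting in a component $Y$, both with budget $j$. In any play from $(x,y)$, $X$ sends the odd-numbered messages and $Y$ the even-numbered ones. The record of the play lists each message $a_i$, the class $\kappa_i$ of the position at which its sender then waits, and the final colors $d$ of $X$ and $e$ of $Y$.

A trace from $y$ *matches* a record $r$ if

- its messages are $a_1,\dots,a_\ell$ and its final color is $e$;
- after sending $a_i$, it waits at a position of class $\kappa_i$;
- each decision made after receiving $a_i$, and before any further message, is justified against $\kappa_i$.

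Let $\mathrm{Sig}(y)$ be the set of records matched by some trace from $y$. Its definition does not involve $X$ or $x$.

A trace from $x$ *matches $r$ against $y$* if it satisfies the same three conditions with $d$ in place of $e$, and each decision made before any message is justified against $y$.

*Claim.* We have $x^*\in\mathrm{Out}(x,y)$ iff there are a record $r\in\mathrm{Sig}(y)$ with $d\cup e\in F$ and a trace from $x$ to $x^*$ that matches $r$ against $y$.

For the forward direction, take the record of a good outcome and apply Lemma IV.1. Conversely, take the given trace from $x$ and any trace from $y$ matching $r$. They have the same messages and so form a play. By the second matching condition, $\kappa_i$ is the true class of the waiting component after message $i$. All decisions are therefore justified against the actual position of the other component. Since $d\cup e\in F$, Lemma IV.1 proves the claim.

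Now suppose $\mathrm{Sig}(y)=\mathrm{Sig}(y')$. We show $\mathrm{Out}(x,y)=\mathrm{Out}(x,y')$ for all active $x$ of budget $j$, by induction on the height of the tree below $x$. The condition in the claim depends on $y$ in only two ways. One is $\mathrm{Sig}(y)$. The other is through sets $\mathrm{Out}(x'!b,y)$, where $x'$ is a decision position at or below $x$ reached without any message. Each such $x'!b$ is active, has budget $j$, and has smaller height than $x$. These sets therefore agree for $y$ and $y'$, and so does the condition.

Positions with equal signatures are thus equivalent. A signature is a set of records, so there are at most $T_j$ of them. ∎

### C. Deciding Security for All Sizes

Let $K=T_k^{16}$, computed with $c=2^6$. This number depends only on $k$ and $|\Sigma|$.

**Theorem IV.3 (Cutoff).** *Consider any protocol, even one with infinitely many roles. For each instance there is an instance of depth at most $K$ with the following property. For every subset $Q$ of {weak immune, weaker immune, protective, practical}, either both honest histories or neither can be extended to a strategy with all properties in $Q$.*

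*Proof.* Cut a link, and let $x$ and $y$ be the initial positions of the upper and lower components, with no deviators. A good strategy exists iff $\mathrm{Out}(x,y)\ne\emptyset$. Label the link with the 16 classes of $y$, one for each $Q$. By Theorem IV.2, there are at most $K$ labels.

If a path from the root has more than $K$ links, two of them have the same label. Replace the subtree below the higher link by the subtree below the lower one. This preserves all 16 verdicts. The verdict for $Q=\emptyset$ shows that the result is again an instance. It has fewer roles, so repeating the step ends at depth at most $K$. ∎

A *finite protocol* has finitely many roles. Its utilities are pairs of polynomials with rational coefficients in real parameters $\theta$, which are constrained by a formula of real arithmetic. TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height [23].

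**Theorem IV.4 (Decidability).** *For a finite protocol, one can decide in TOWER whether each of the following holds for all instances and all admissible $\theta$:*

1. *$\beta$ is weak immune (or weaker immune, protective, or practical);*
2. *$\beta$ extends to a secure strategy, provided all instances are conserving;*
3. *$\beta$ is CR (or secure), provided all instances are conserving with small fees.*

*In each case it suffices to check instances of depth at most $K$, and the weakest precondition on $\theta$ is computable.*

*Proof.* In case (2), Lemma III.1 shows that a strategy is secure iff it is weak immune, protective and practical. In case (3), it shows that CR is equivalent to protection. Theorem IV.3 therefore applies in all cases, with the same $K$ for every $\theta$.

There are finitely many instances of depth at most $K$, and each has finitely many strategies. The property is thus a computable Boolean combination of polynomial inequalities in $\theta$. This formula is the weakest precondition, and quantifier elimination [20] decides whether all admissible $\theta$ satisfy it. These steps take time elementary in $K$ and the input size, and $K$ is bounded by a tower of height $O(k)$ over $|\Sigma|$. ∎

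**Corollary 1.** *Fix a finite protocol, values of its parameters, and a property from Theorem IV.4 with its assumptions. A given instance can be checked in time linear in its number of roles, although its game tree may be exponentially larger.*

*Proof.* Subtrees with equal labels are interchangeable in every network. By the Myhill–Nerode theorem for trees [21], a finite bottom-up automaton recognizes the instances with the property. ∎

## V. Cutoffs for Secure Routing

Routing fees make the amounts vary along a path, so a routing protocol is not literally finite. We now handle all amounts at once and obtain a much smaller cutoff.

**Definition V.1 (Routing Protocol).** A *routing protocol* is a finite path protocol with one player per role and with money left unspecified. Every network is an instance, and each infinitesimal part is largest at the honest node. The players of an instance are the sender $P_0$ at the leaf, intermediaries $P_1,\dots,P_{n-1}$, and the receiver $P_n$ at the root.

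Each resting node has a bit for each port, saying whether that channel's payment was executed. At every terminal history, $P_{i-1}$ and $P_i$ agree on the bit $x_i$ of their channel, and a further bit at the sender's node equals $x_n$. The paid nodes are those of the receiver with $x_n=1$. In $\beta$, all bits are $1$.

Given *amounts* $m_1>\dots>m_n>0$, money is assigned as in [1]:
$$\mu_0=(x_n-x_1)m_1,\qquad \mu_i=x_im_i-x_{i+1}m_{i+1}\ \ (0<i<n),\qquad \mu_n=0 .$$

The total is $x_n(m_1-m_n)$, so every instance is conserving. Negative values are at most $-m_n$, so fees are small whenever $m_1<2m_n$.

The four money values of an intermediary always satisfy
$$-m_{i+1}<0<m_i-m_{i+1}<m_i,$$
and the sender's three values likewise have a fixed order. Weak immunity, weaker immunity, protection and practicality only compare a player's own values with each other and with $0$. They are therefore independent of the amounts. To check them, we may use the *normalized* values $\mu_0=x_n-x_1$ and $\mu_i=2x_i-x_{i+1}$, which give a finite protocol.

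**Lemma V.1 (No Deviation in Routing).** *In an instance of a routing protocol, if $\beta$ is weaker immune, then it is practical. Moreover, the following are equivalent:*

1. *(P2) holds for all amounts;*
2. *(P2) holds for some amounts with $m_1<2m_n$;*
3. *$\beta$ is protective.*

*Proof.* Let $\sigma$ be weaker immune. Construct a subgame perfect $\tau$ by backward induction, breaking ties in favor of $\sigma$. Suppose $\tau$ does not extend $\beta$. Let $h$ be the longest prefix of $\beta$ at which $\tau$ and $\sigma$ differ, let $q$ move at $h$, and let $z$ be the outcome of $\tau$ from $h$.

The honest action at $h$ leads to $\beta$ under $\tau$, so $u_q(z)>u_q(\beta)$. As $\iota_q(z)\le\iota_q(\beta)$, we get $\mu_q(z)>\mu_q(\beta)\ge0$. Every other player $p$ could follow $\sigma$ after $q$'s move and obtain nonnegative money. Subgame perfection thus gives $\mu_p(z)\ge0$.

Since nobody loses money at $z$, we have $x_n\le x_{n-1}\le\dots\le x_1\le x_n$. All bits are equal, so $\mu_q(z)\in\{0,\mu_q(\beta)\}$, a contradiction.

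For the equivalence, (1) clearly implies (2), and (2) implies (3) by Lemma III.1(3). Finally, (3) implies (1) by Lemma III.1(1) and the first part. ∎

A *chain* is a nonempty sequence of linked intermediary roles. A *run* of a chain is an execution that ends with all its roles at rest. Control first enters at the upper port, and afterwards re-enters at the port where it left, carrying arbitrary messages. In the *honest run*, every role follows the branch to its honest node.

**Definition V.2 (Closed Protocol).** A chain $Z'$ *emulates* a chain $Z$ if there is a map from runs of $Z$ to runs of $Z'$ that preserves prefixes, preserves the sequence of messages sent and received at the outer ports, and takes the honest run to the honest run. A routing protocol is *closed* if every chain of two intermediaries is emulated by a single intermediary role.

This is a finite condition on the available actions. It does not involve utilities.

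**Theorem V.2 (Five Players Suffice).** *For a routing protocol, it is decidable whether (P1), and whether (P2), holds for all instances and all amounts. If the protocol is closed, each property holds for all instances and amounts iff it holds for every instance with at most five players, under one arbitrary choice of amounts with $m_1<2m_n$.*

*Proof.* By Lemma V.1, we need only consider weak immunity and protection with normalized values. Decidability follows from Theorem IV.4(1).

Now let the protocol be closed. If $R$ emulates $Z$, then $RR'$ emulates $ZR'$, by applying the map to the $Z$-part of each run. Emulation is also transitive. By induction, every chain is emulated by a single role.

Both properties constrain each player's strategy separately. They hold iff each $p$ has a strategy that agrees with $\beta$ and secures $p$'s guarantee against all behavior of the others. That guarantee depends only on the final nodes of $p$ and the receiver.

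Assume the property holds for at most five players, and fix an arbitrary instance and a player $p$. Removing $p$, the sender and the receiver leaves at most two chains. Replace each by a role that emulates it. The resulting instance has at most five players, so $p$ has a suitable strategy $\sigma'_p$ there.

In the original instance, $p$ maintains a shadow history of the small one. Moves of $p$, the sender and the receiver are copied. Whenever a chain comes to rest, its run is translated by the emulation map. Since the map preserves prefixes and outer messages, this extends the shadow history consistently. When $p$ has to move, both chains are at rest, and $p$ plays what $\sigma'_p$ prescribes in the shadow history.

Honest runs map to honest runs, so this strategy agrees with $\beta$. At the end, $p$ and the receiver are at the same nodes in both histories, so $p$'s guarantee carries over. The converse implication is immediate. ∎

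**Example V.1.** The protocol of Example III.1 is closed, because an accomplice emulates any two intermediaries. In the first two sweeps it can relay or stop as they do. On input $(0,0)$, both it and the chain output $(0,0)$. On any other input $(x,y)$, it can output every $(x',y')$ with $y'\ge y$, which covers all outputs of the chain.

Unlocking whenever possible is weaker immune. By Lemma V.1, the protocol is therefore practical on paths of every length. Practicality of a related five-player model was verified in [6].

The protocol is not protective, since the last of two intermediaries can withhold the secret from the first. If unlocking by $B$ instead reveals the secret to everyone, in the spirit of Sprites [26], every intermediary can collect its incoming payment. That variant is protective and satisfies (P2) for all lengths and amounts.

## VI. Beyond Small Cutoffs

We finally show that the size of $K$ and the small-fee assumption cannot be avoided in general. Both constructions are proved in the appendix. They use path protocols with one root role, one middle role and one end role, so their instances differ only in length.

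**Theorem VI.1 (No Elementary Cutoff).** *Consider finite path protocols whose instances are all conserving with small fees. It is TOWER-complete, under elementary reductions, to decide whether $\beta$ is practical in all instances. The same holds for security of $\beta$ and for the existence of a secure strategy extending it. The length of the shortest insecure instance has no elementary bound in the size of the protocol.*

**Theorem VI.2 (Undecidability of Secure Histories).** *It is undecidable whether $\beta$ is secure in all instances of a finite path protocol. This holds even for $k=3$, integer utilities, and protocols in which every instance is conserving and has a weak immune and practical honest history.*

**Remark 1.** Rain et al. allow a separate strategy for each property in order to avoid an overly restrictive definition. Theorems IV.4(2) and VI.2 show what this choice costs. For conserving protocols, asking for a common strategy at all sizes is decidable, while asking for separate strategies is not.

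## VII. Conclusions

We have shown that bounded communication makes equilibrium reasoning finite: a subnetwork with any number of players behaves, in all contexts, in one of finitely many ways. Under the stated conditions on money, this reduces security at all sizes to finitely many games of the kind that existing tools analyze. The general cutoff is far too large to enumerate, and no elementary one exists. For closed routing protocols, five players are enough.

Our model retains the perfect information and pure strategies of [1]. Hidden actions, chance moves, and messages carrying unbounded data are not covered and remain directions for future work.

## Appendix

### A. Proof of Theorem VI.1

Membership in TOWER is Theorem IV.4. For hardness, we use the following known fact: it is TOWER-hard under elementary reductions to decide whether a monadic second-order sentence holds in all finite nonempty linear orders. This follows from the TOWER-hardness of equivalence of star-free expressions [22], [23], by their standard translation into logic.

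Rewrite the sentence using only set variables, with atoms for inclusion, being a singleton, and order. Put it in prenex form. Each atom is recognized by an automaton with constantly many states, so a product construction gives the form
$$\varphi_n:\quad Q_1X_1\cdots Q_qX_q:\ \mathcal A\text{ accepts }(X_1,\dots,X_q).$$
Here $X_j\subseteq\{1,\dots,n\}$, and $\mathcal A$ is a deterministic automaton reading the membership vectors in $\{0,1\}^q$. The translation takes elementary time. We may assume that $q$ is even and that $\mathcal A$ accepts the empty word, so that $\varphi_0$ holds.

*The protocol.* The root has players $O$ and $G$. The $i$-th of the $n$ middle roles has players $E_i$ and $U_i$. The end role has no players.

First $O$ stops, which is the honest history, or *challenges*. After a challenge, $G$ *declines*, which stops the game, or *accepts*.

Acceptance starts $q$ sweeps, alternately down and up the path. In sweep $j$, membership of $i$ in $X_j$ is chosen by $E_i$ if $Q_j=\exists$, and by $U_i$ otherwise. A further downward sweep carries the state of $\mathcal A$, which each middle role updates using its own $q$ bits. A last sweep returns the verdict to the root, which stops. Thus $k=q+2$.

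| Outcome | Successful | $O$ | $G$ | each $E_i$ | each $U_i$ |
|---|---|---|---|---|---|
| honest | yes | $0$ | $2$ | $\rho$ | $\rho$ |
| $G$ declines | no | $0$ | $0$ | $\rho$ | $\rho$ |
| $\mathcal A$ accepts | no | $3$ | $-3$ | $\rho$ | $0$ |
| $\mathcal A$ rejects | yes | $1$ | $1$ | $0$ | $\rho$ |

Numbers denote money, and $\rho=(0,1)$. Each utility is determined by the role's own final node. Every instance is conserving with $W=2$ and has small fees.

*Correctness.* After acceptance, all $E_i$ want $\mathcal A$ to accept and all $U_i$ want it to reject. By backward induction, $\mathcal A$ accepts in a subgame perfect outcome of this subgame iff $\varphi_n$ holds.

Suppose $\varphi_n$ holds. Let $O$ stop, let $G$ decline, and use any subgame perfect equilibrium after acceptance. This strategy is practical, since $G$ prefers $0$ to $-3$ and $O$ is indifferent. Only $G$ can receive negative utility or less than its honest money on a successful history, and only by deviating. The strategy is therefore weak immune and protective, and hence secure by Lemma III.1.

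Suppose $\varphi_n$ fails. In every subgame perfect equilibrium, $G$ accepts and $O$ challenges, since each obtains $1$ instead of $0$. Thus $\beta$ is not practical.

All three properties are therefore equivalent to $\varphi_n$, which proves hardness. An elementary bound on the shortest insecure instance would give an elementary algorithm by exhaustive search. No TOWER-hard problem has one [23]. ∎

### B. Proof of Theorem VI.2

We reduce from the following undecidable problem [24], [25]: given a nondeterministic finite automaton with integer transition weights, does every word have an accepting run of total weight at most $0$? Choose an integer $C\ge1$ such that all weights lie in $[-C,C]$.

The idea is that a coalition writes a word and the remaining players defend themselves by choosing a run. Since defenders may also join the coalition, we must ensure that sabotaging the run never pays.

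*The protocol.* The root has players $O$, $G$ and $H$. Each of the $n$ middle roles has a *writer* and a *runner*. These roles are numbered from the end role, which has no players. All infinitesimal parts are $0$, and $O$ always receives $0$.

In the honest history, $O$ stops at once. Then $G$ receives $1$, each runner receives $C$, and everyone else receives $0$.

Otherwise $O$ challenges, and $G$ *concedes* or *contests*. Conceding stops the game with the honest payoffs, except that $H$ receives the unit of $G$. The honest history and the concession are the only successful histories.

A contest has three sweeps.

1. Going down, writer $i$ chooses a letter $a_i$ or *quits*. The message records whether anyone has quit.
2. Going up, if nobody has quit, the runners build a run on $a_1\cdots a_n$. Runner $i$ either *bails* or chooses a transition on $a_i$ from the current state. Runner $1$ may start from any initial state. The message carries the state reached, or reports a quit or a bail. After a bail, later runners have no move.
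3. If someone quit, the settlement is *void*. Otherwise $O$ chooses *flat* or *count*. The settlement is sent down the path, and the end role stops.

In a contest, payoffs consist only of the following transfers.

- *Void:* there are none.
- *Flat:* $G$ pays $1$ to $H$, unless the runners completed an accepting run.
- *Count:* runner $i$ pays $w_i$ to writer $i$. Here $w_i$ is the weight of its transition, or $-C$ if it chose none.

Utilities are determined locally, $k=3$, and every instance is conserving with $W=1+nC$.

The history $\beta$ is practical, because its only move belongs to the indifferent player $O$. It is weak immune, because nobody who follows the strategy "$G$ concedes, writers quit, runners bail" can lose money. It remains to prove the following claim.

*Claim.* In the instance with $n$ middle roles, $\beta$ is CR iff every word of length $n$ has an accepting run of weight at most $0$.

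Suppose a word $a$ has no such run, and let $\sigma$ extend $\beta$. Let $S$ consist of $O$, $H$ and all writers. Its honest payoff is $0$, and $G\notin S$. Let $O$ challenge. If $G$ concedes, $S$ gains $1$. Otherwise the writers write $a$. If the runners complete an accepting run, its weight is positive, and $O$ chooses *count*. If they do not, $O$ chooses *flat*. In each case $S$ gains, so $\sigma$ is not CR.

Conversely, fix for every word $a$ of length $n$ an accepting run $\pi(a)$ of weight at most $0$. Define $\sigma$ as follows. Player $O$ initially stops, $G$ contests, and all writers quit. A runner follows $\pi(a)$ if all earlier runners have done so, and bails otherwise. The choice of settlement is arbitrary.

Let $z$ be terminal and $S\supseteq\mathrm{Dev}_\sigma(z)$. We show that $S$ gains nothing relative to $\beta$.

If $G$ conceded, then $G\in S$, and its loss cancels the gain of $H$. If the settlement is *void*, nobody gains. In all remaining cases with $z\ne\beta$, every writer deviated and belongs to $S$.

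Suppose the settlement is *flat*. Only $H$ can gain, by $1$, and only if the runners left $\pi(a)$. The first runner to do so deviated, so it belongs to $S$. It forgoes its honest payoff $C\ge1$, and $S$ does not gain.

Suppose the settlement is *count*, and let $w_i^*$ be the weights along $\pi(a)$. If runner $i$ belongs to $S$, its transfer to writer $i$ cancels within $S$. The $i$-th role then contributes $-C\le w_i^*$ to the gain of $S$. If runner $i$ is outside $S$, it followed $\sigma$. The role then contributes $w_i\in\{w_i^*,-C\}$, which is again at most $w_i^*$. No root player gains. The total gain is thus at most $\sum_iw_i^*\le0$.

This proves the claim. Hence $\beta$ is secure in all instances iff every word has an accepting run of weight at most $0$, which is undecidable. ∎
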